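# Limits of Abstraction and Acceleration for Array Programs: Presburger Induction Does Not Prove the Weak Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration summarizes array loops by quantified formulæ of Presburger arithmetic with free function symbols, and monotonic abstraction removes universal quantifiers by instantiation. We exhibit a safe program that neither further accelerations nor further instances in this language can verify. It is the `allDiff` benchmark of Alberti, Ghilardi and Sharygina, extended by a range check and by the assertion that an array of distinct entries below $M$ has length at most $2M$. The program has no invariant in this language, of any quantifier complexity, whose verification conditions follow from true arithmetic together with induction for all formulæ of the language. The same holds with any function of $M$ in place of $2M$. The underlying theorem is that Presburger arithmetic with a free function symbol and full induction does not prove the weak pigeonhole principle. Its proof takes a paradoxical decomposition in the plane and conceals it from one quantifier block at a time. The lower bound does not cover invariants that use multiplication, or added code that writes to arrays. We show that one nest of such loops circumvents it.

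## 1 Introduction

A theory can be given by a class of structures or by a set of axioms, and a model checker for array programs relies on both readings. The acceleration of a loop is its transitive closure because indexes range over the standard natural numbers. But when the checker refutes a quantified formula by instantiation, it produces a first-order proof, which is valid in nonstandard models too. An error run in a nonstandard model therefore prevents it from ever answering `safe`.

Alberti, Ghilardi and Sharygina [2] work in Presburger arithmetic with free unary function symbols, which we call the *additive* language. They prove that local ground assignments have $\exists^*\forall^*$-definable accelerations. They use these in a backward search where universal quantifiers are instantiated over a finite set $\mathcal S$ of terms. They propose to improve the method by accelerating more loops, by enlarging $\mathcal S$, and by using decision procedures for quantified fragments. In this paper we allow arbitrary additive formulæ as accelerations and invariants, arbitrary instances, all true facts about numbers, and induction for every additive formula. We show that a small variant of their first motivating example still cannot be verified.

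```
function allDiff_g ( int a[N], int M ):
1  ok = true;
2  for (i = 0; i < N && ok; i++)  if (a[i] >= M) ok = false;
3  for (i = 0; i < N && ok; i++)
4     for (j = 0; j < i && ok; j++)
5        if (a[i] == a[j]) ok = false;
6  assert ( ok -> N <= g(M) )
```
*Figure 1: The example. It is safe whenever $g(x)\ge x$ for all $x$.*

We make three contributions. First, we construct a model of full additive induction in which an array maps $[0,N)$ injectively into $[0,M)$, although $N$ exceeds every standard multiple of $M$. The model can also satisfy true arithmetic, with $N>g(M)$ for every function $g:\mathbb N\to\mathbb N$ (Theorem 6.1). Second, we deduce that the means listed above cannot verify Figure 1, whether $g(M)$ is $2M$, $2^M$ or anything larger (Theorem 4.1). Third, we show that the obstruction is narrow. Additive induction does prove that an infinite array of bounded entries contains a repetition. Moreover, universal invariants and instantiation suffice once a terminating nest of loops that writes to the array is added (Section 7).

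*Related Work.* Acceleration for arrays was combined with decision procedures in [3] and was recently extended to more loops by Frohn and Giesl [9]. Undecidability results such as [13] imply that every sound procedure fails on some safe program, but they are obtained by encoding machines. The gap between instantiation and the intended semantics is studied in [15], and weak induction theories are used in [12] to delimit automated provers.

The closest results come from bounded arithmetic. Paris and Wilkie [19] showed that existential induction does not prove the pigeonhole principle for a free symbol. Ajtai [1] showed the same for induction on all bounded formulæ, multiplication included, with $M+1$ pigeons; see also [14, 21]. The underlying lower bounds for bounded-depth Frege proofs reach $M+M/\mathrm{polylog}\,M$ pigeons [6]. They do not reach $2M$, as the recent account [22] records. With $2M$ pigeons the principle becomes provable by bounded induction once $x^{\log x}$ is total [20]. Meir [17] constructed a definably complete ordered structure, without addition, in which a definable injection of a bounded discrete set into itself misses one point.

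To our knowledge, Theorem 6.1 is the first independence result for $2M$ or more pigeons that allows addition and arbitrary quantifier alternation in the induction scheme. It does not give a lower bound for bounded arithmetic, because multiplication is excluded from that scheme.

Several ingredients of the proof are borrowed. The starting point is a version of von Neumann's paradox in the plane [18]. Removing one quantifier block per round follows the plan of the random restriction method [1], although our rounds are deterministic and enlarge the structure. Prescribing a matching on sparse sets was suggested by Marks and Unger [16]. We also use the moduli of Gödel's $\beta$-function, a closure argument of the kind used for expanders [4], and a proximity argument of the kind used in integer programming [8].

Section 2 fixes the theories and Section 3 defines safety certificates. Section 4 derives the consequence for model checking, postponing the construction of the model. Section 5 introduces placements, and Section 6 uses them to prove the main theorem. Section 7 discusses tightness and Section 8 concludes.

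## 2 Preliminaries

Variables range over natural numbers. A *Presburger formula* is a first-order formula over $0,1,+,<$. An *additive formula* may also contain a free unary function symbol $a$ and free constants. Definable function symbols, such as array updates, are treated as abbreviations. We put
$$\mathrm{Inj}(N,M)\;:\equiv\;\forall x<N\;(a(x)<M)\;\wedge\;\forall x<y<N\;(a(x)\neq a(y)).$$

The theory $\mathsf{IND}$ consists of the Presburger sentences true in $\mathbb N$ and the universal closures of
$$\chi(0)\wedge\forall t\,(\chi(t)\to\chi(t+1))\to\forall t\,\chi(t)$$
for all additive $\chi$. The theory $\mathsf{IND}^+$ adds *true arithmetic*, that is, the complete theory of $\mathbb N$ in a signature with a symbol for every function on $\mathbb N$. That signature contains neither $a$ nor the free constants. The induction scheme for formulæ containing $a$ is not extended, but closed terms such as $g(M)$ can be substituted for its parameters.

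We use three classical facts.

- Every Presburger formula is equivalent to a Boolean combination of linear inequalities and congruences with fixed moduli.
- Every Presburger-definable set is a finite union of *linear sets* $\{\beta+B\lambda:\lambda\text{ a tuple of natural numbers}\}$, where the vector $\beta$ and the matrix $B$ have entries in $\mathbb N$ [11].
- If two consistent theories both contain a complete theory in their common signature, their union is consistent (Robinson's theorem, see [7]).

Fix a nonprincipal ultrapower ${}^*\mathbb N$ of $\mathbb N$, together with its integers and rationals. True arithmetical statements, such as the Chinese remainder theorem, hold in it. We call a set *internal* if it is definable with parameters in $({}^*\mathbb N,+,\times)$. A nonempty internal subset of ${}^*\mathbb N$ has a least element. We write $\mathrm{st}$ for the standard part, $\|\cdot\|$ for the maximum norm and its operator norm, and $[k]$ for $\{0,\dots,k-1\}$. Floors of vectors are taken coordinatewise.

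## 3 Programs and certificates

As in [2], a program has variables $\mathbf v$, including a program counter $pc$, an initial location $l_I$, an error location $l_E$, and finitely many transitions. Our transitions are *ground assignments*: each has a quantifier-free guard $\phi(\mathbf v)$ and an update $\mathbf v'=U(\mathbf v)$. A program is *safe* if no run over the standard natural numbers leads from $l_I$ to $l_E$.

In Figure 1 the error is unreachable once `ok` is false, so we keep only the transitions where it stays true. Restoring the others would only add verification conditions. With $l_I=1$ and identical updates omitted, they are:
$$\begin{aligned}
\tau_1&\equiv pc=1\wedge i'=0\wedge pc'=2\\
\tau_2&\equiv pc=2\wedge i<N\wedge a(i)<M\wedge i'=i+1\\
\tau_3&\equiv pc=2\wedge i\ge N\wedge i'=0\wedge pc'=3\\
\tau_4&\equiv pc=3\wedge i<N\wedge j'=0\wedge pc'=4\\
\tau_5&\equiv pc=4\wedge j<i\wedge a(i)\ne a(j)\wedge j'=j+1\\
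\tau_6&\equiv pc=4\wedge j\ge i\wedge i'=i+1\wedge pc'=3\\
\tau_7&\equiv pc=3\wedge i\ge N\wedge N>g(M)\wedge pc'=l_E.
\end{aligned}$$
For $g(x)=2x$ this program lies entirely within the formalism of [2].

**Definition 3.1.** A *certificate* is an additive formula $I(\mathbf v)$, in which the term $g(M)$ may also occur, such that $\mathsf{IND}^+$ proves
$$pc=l_I\to I,\qquad I\to pc\ne l_E,\qquad I(\mathbf v)\wedge\phi(\mathbf v)\to I(U(\mathbf v)),$$
the last for every transition with guard $\phi$ and update $U$.

Provability is essential here. Our program has obvious universal invariants whose conditions are true over $\mathbb N$, but the condition for $\tau_7$ is then a pigeonhole principle.

## 4 Backward search and its limit

The backward search of [2] builds a tree whose root is labeled $pc=l_E$. A node labeled $K$ undergoes a *safety test*, which checks that $K\wedge pc=l_I$ is inconsistent. It is *covered* if a *fixpoint test* shows that $K$ implies the disjunction of the labels of some other uncovered nodes. Otherwise it receives a child labeled by the preimage $Pre(\tau,K)$ for each transition $\tau$. The answer is `safe` when all leaves are covered.

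Accelerated transitions are added alongside the original ones, and monotonic abstraction weakens labels by instantiating their universal quantifiers. A subtree entered through an accelerated transition may be discarded, in which case the nodes it covered are reopened.

We consider a more liberal procedure. A *generalized run* may add any transitions and weaken labels in any way, subject to two conditions:

- labels are additive formulæ, possibly containing $g(M)$;
- each weakening, and each implication asserted by a safety or fixpoint test, is provable in $\mathsf{IND}^+$.

Refutation by Skolemization and instantiation meets the second condition. So this covers every choice of additive terms for $\mathcal S$, and also the instantiation-based procedures of [5, 10].

**Proposition 4.1.** *If a generalized run answers* `safe`*, the program has a certificate.*

*Proof.* Let $W$ be the disjunction of the labels of the nodes that are uncovered at the end. Every label provably implies $W$, as one sees by taking the covered nodes in reverse order of covering. Each uncovered node has passed its safety test and has been expanded, and its children along the original transitions have not been discarded. Hence $\mathsf{IND}^+$ proves $pc=l_E\to W$, $W\to pc\ne l_I$, and $Pre(\tau,W)\to W$ for every original $\tau$. So $\neg W$ is a certificate. ∎

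**Theorem 4.1.** *For every $g:\mathbb N\to\mathbb N$ with $g(x)\ge x$, the program* `allDiff_g` *is safe but has no certificate. In particular, no generalized run answers* `safe` *on it.*

*Proof.* Safety is the pigeonhole principle. Theorem 6.1 below gives a model of $\mathsf{IND}^+$ satisfying $\mathrm{Inj}(N,M)$ and $N>g(M)$. Suppose $I(pc,i,j)$ is a certificate. Its conditions hold in this model for all values of $pc,i,j$, because reinterpreting free constants preserves $\mathsf{IND}^+$.

We have $I(1,0,0)$, and hence $I(2,0,0)$. Induction using $\tau_2$ gives $I(2,i,0)$ for all $i\le N$, and hence $I(3,0,0)$. Suppose $i<N$ and $\exists j\,I(3,i,j)$. Then $I(4,i,0)$ holds, induction using $\tau_5$ gives $I(4,i,i)$, and $\tau_6$ gives $I(3,i+1,i)$. By induction on $i$ we obtain $\exists j\,I(3,N,j)$. Now $\tau_7$ shows that $I$ holds at $l_E$, a contradiction. ∎

**Example 4.1.** The failure is not caused by a loop that resists acceleration. For instance, $\tau_5^+$ is
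$$\exists y>0\;\bigl(pc=4\wedge\forall z\,(j\le z<j+y\to z<i\wedge a(i)\ne a(z))\wedge j'=j+y\bigr).$$
One can even summarize the whole program by the exact error condition $\mathrm{Inj}(N,M)\wedge N>g(M)$. By Theorem 6.1, $\mathsf{IND}^+$ does not refute this condition. □

## 5 Placements

This section introduces the injections from which the array will be built. Each is specified by finitely many choices per argument.

Fix a standard $k\ge1$ and a standard prime $\rho>4k(k+1)$. For $0\le i\le k$ let
$$E_i=\begin{pmatrix}1\\ i\end{pmatrix}\begin{pmatrix}-i&1\end{pmatrix},\qquad A_i=\mathrm{Id}+E_i/\rho,\qquad \alpha_i(z)=\lfloor 2A_iz\rfloor .$$
Then $E_i^2=0$, $\det A_i=1$, $A_i^{-1}=\mathrm{Id}-E_i/\rho$ and $\|A_i-\mathrm{Id}\|\le 1/4$. Each $\alpha_i$ is Presburger-definable and maps $[n,2n)^2$ into $[0,5n)^2$. It is injective on integer points, because $\|2A_iw\|\ge\frac32\|w\|$.

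**Definition 5.1.** Let $n\in{}^*\mathbb N$ be positive and let $h\ge1$ be standard. A *pigeon* is an element $p=(z,s)$ of $P_n=[n,2n)^2\times[k]$; we call $z$ its *position* and $s$ its *tag*. A *color* is an element of $C_h=\{0,\dots,k\}\times[h]$. We put
$$\mathrm{hole}\bigl((z,s),(i,b)\bigr)=(\alpha_i(z),b).$$
An *$(n,h)$-placement* is a function $F:P_n\to C_h$, not necessarily internal, such that $p\mapsto\mathrm{hole}(p,F(p))$ is injective.

A placement puts $kn^2$ pigeons into $25hn^2$ holes. It violates the weak pigeonhole principle when $k$ is much larger than $h$.

**Lemma 5.1.** *For every nonstandard $n$ there is an $(n,1)$-placement.*

*Proof.* Take a left and a right copy of $\mathbb R^2\setminus\{0\}$. Join each left vertex $\xi$ to the right vertex $A_i\xi$ by an edge labeled $i$. Every vertex meets exactly one edge with each label.

This graph is a forest. Indeed, a cycle, possibly made of two parallel edges, would give a nonzero fixed vector of a product $W=A_{i_1}^{\pm1}\cdots A_{i_L}^{\pm1}$, with $L\ge2$ and cyclically consecutive indices distinct. The integer matrix $\rho^LW$ is congruent to $\pm E_{i_1}\cdots E_{i_L}$ modulo $\rho$, and
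$$\operatorname{tr}(E_{i_1}\cdots E_{i_L})=(i_2-i_1)(i_3-i_2)\cdots(i_1-i_L)\not\equiv0\pmod\rho .$$
Hence $\operatorname{tr}W\ne2$. So $\det(W-\mathrm{Id})=2-\operatorname{tr}W\neq0$, a contradiction.

Choose a root in every component. Each left vertex $\xi$ has at least $k$ edges to children. Choose distinct labels $i(\xi,s)$, $s\in[k]$, of such edges, and let $F(z,s)=(i(\mathrm{st}(z/n),s),0)$.

Suppose $(z,s)$ and $(z',s')$ get the same hole, using labels $i$ and $i'$. Dividing by $2n$ and taking standard parts gives $A_i\xi=A_{i'}\xi'$, where $\xi=\mathrm{st}(z/n)$ and $\xi'=\mathrm{st}(z'/n)$. This right vertex has only one edge to a parent, so $\xi=\xi'$ and $i=i'$. Then $s=s'$, and $z=z'$ by injectivity of $\alpha_i$. ∎

To talk about placements we use *$h$-formulæ*. They are built from Presburger formulæ and atoms $F(x,x',s)=c$, with $s\in[k]$ and $c\in C_h$ fixed. Such an atom is false when its argument is not a pigeon.

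A formula is *shallow* if it is a Boolean combination of Presburger formulæ and of atoms whose arguments are Presburger-definable functions of the variables. It is *plain* if these arguments are themselves variables. A *$\Sigma_q$-formula* consists of $q$ alternating quantifier blocks, the first existential, followed by a shallow formula. By naming the arguments with new variables in the innermost block, we can always make the matrix plain.

## 6 Restoring induction

The placement of Lemma 5.1 is defined through standard parts and cannot be expected to satisfy induction. We shall *refine* an arbitrary placement $G$ into a larger placement $F$. Each pigeon of $G$ becomes a large square cell, and each cell is seeded with decoys that imitate the finite patterns a given formula might search for. An existential search in $F$ then needs to inspect only boundedly many cells. So it can be expressed in terms of $G$ without quantifying over positions of $G$.

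Each refinement removes one quantifier block and multiplies $h$ by $72$. This factor does not depend on $k$, so we can pay for all refinements in advance by taking $k$ large.

Fix standard numbers $r,u,H\ge1$ and let $d=2r+1$. Let $G$ be an $(n_0,h_0)$-placement, and let $m\ge2n_0$ be divisible by every standard positive integer. Put
$$\ell=m^d,\qquad n=\ell n_0,\qquad h=72h_0 .$$
A *constant* is a standard number independent of $n_0$, $m$ and $G$. The notation $O(\cdot)$ refers to such constants.

*Private holes.* The *cell* of $p=(z,s)\in P_n$ is $z_0=\lfloor z/\ell\rfloor$. Identify $[h]$ with $[h_0]\times(\mathbb Z/6)^2\times\{0,1\}$. If $G(z_0,s)=(i,b)$, the two *private colors* of $p$ are
$$\pi_\varepsilon(p)=\bigl(i,\;(b,\ \alpha_i(z_0)\bmod 6,\ \varepsilon)\bigr),\qquad\varepsilon=0,1 .$$
The holes $\mathrm{hole}(p,\pi_\varepsilon(p))$ are the *private holes* of $p$.

**Lemma 6.1.** *The map $(p,\varepsilon)\mapsto\mathrm{hole}(p,\pi_\varepsilon(p))$ is injective.*

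*Proof.* Suppose $(p,\varepsilon)$ and $(p',\varepsilon')$ give the same hole. Then $\varepsilon=\varepsilon'$, $b=b'$, $\alpha_i(z_0)\equiv\alpha_{i'}(z_0')\pmod 6$, and $\|2A_iz-2A_{i'}z'\|<1$. Since $\|2A_i\|\le5/2$ and $\|z-\ell z_0\|\le\ell-1$, and likewise for $p'$, we get
$$\ell\,\|2A_iz_0-2A_{i'}z_0'\|<1+5(\ell-1)<5\ell .$$
So $\alpha_i(z_0)$ and $\alpha_{i'}(z_0')$ differ by less than $6$ and must be equal. As $G$ is a placement, $(z_0,s)=(z_0',s')$. Hence $i=i'$ and $z=z'$. ∎

*Wishes.* Let $Q=m^{d+1}\ge2n$. For a pigeon with position $z=(z_1,z_2)$, put
$$\mathrm{code}(z,s)=z_1+Qz_2+Q^2s+Q^4 .$$
For each color $c\in C_h$ fix a set $\Gamma_c$ of $u^2(5d+6)+2r$ constants greater than $H$, with these sets pairwise disjoint. Let $\Gamma$ be their union, and put $\mu_\gamma=\gamma m+1$ for $\gamma\in\Gamma$. The *wish* $\nu(p)$ is $c$ if the least $\gamma\in\Gamma$ with $\mu_\gamma\mid\mathrm{code}(p)$ belongs to $\Gamma_c$. If there is no such $\gamma$, then $\nu(p)=\bot$.

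**Lemma 6.2.** *Let $|J|\le u$, and let $\Theta$ be an interval with at least $\ell/(2uH+1)$ elements. Suppose that for every $t\in\Theta$ the points $p_j(t)=(z_j+tw_j,s_j)$, $j\in J$, are distinct pigeons, where $w_j\in\mathbb Z^2$ and $0<\|w_j\|\le H$. Let colors $c_j$ be given for $j$ in a set $X\subseteq J$ with $|X|\le2r$. Then some $t\in\Theta$ satisfies $\nu(p_j(t))=c_j$ for $j\in X$ and $\nu(p_j(t))=\bot$ for $j\in J\setminus X$.*

*Proof.* We may assume that $\Theta$ starts at $0$. Then $\mathrm{code}(p_j(t))=f_j+t\sigma_j$, where $\sigma_j=w_{j1}+Qw_{j2}$ and the numbers $f_j=Q^4+O(Q^2)$ are distinct.

Each $\mu_\gamma$ is coprime to $m$, and hence to every nonzero standard integer. The moduli are pairwise coprime, since $\gamma'\mu_\gamma-\gamma\mu_{\gamma'}=\gamma'-\gamma$. Moreover
$$\gamma^{d+1}\sigma_j\equiv\gamma^{d+1}w_{j1}+(-1)^{d+1}w_{j2}\pmod{\mu_\gamma}.$$
The right side is standard, and it is nonzero because $\gamma>H$. Thus every $\sigma_j$ is invertible modulo every $\mu_\gamma$.

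For $j\ne j'$ let $D_{jj'}=\sigma_{j'}f_j-\sigma_jf_{j'}$. If $\sigma_j=\sigma_{j'}$, this equals $\sigma_j(f_j-f_{j'})\neq0$. Otherwise it equals $(\sigma_{j'}-\sigma_j)Q^4+O(Q^3)\ne0$. Since $|D_{jj'}|=O(Q^5)<m^{5d+6}$, fewer than $5d+6$ of the moduli divide it.

Call $\gamma$ *good* if $\mu_\gamma$ divides no $D_{jj'}$. A good modulus cannot divide two of our codes at the same $t$. Each $\Gamma_c$ has at least $2r$ good members, so we can choose distinct good $\gamma_j\in\Gamma_{c_j}$ for $j\in X$. Let $\Pi=\prod_{j\in X}\mu_{\gamma_j}$. The Chinese remainder theorem gives $t_0<\Pi$ with $\mu_{\gamma_j}\mid f_j+t_0\sigma_j$ for all $j\in X$.

Consider the numbers $t_0+\iota\Pi$ for $0\le\iota\le u|\Gamma|$. They are $O(m^{2r})$, so they belong to $\Theta$. For each unchosen $\gamma$ and each $j\in J$, at most one of them makes $f_j+t\sigma_j$ divisible by $\mu_\gamma$, because $\Pi\sigma_j$ is invertible modulo the nonstandard number $\mu_\gamma$. Take one that avoids all these divisibilities. Then the code of $p_j(t)$ is divisible by $\mu_{\gamma_j}$ alone if $j\in X$, and by no modulus otherwise. ∎

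*Granting wishes.* Pigeons $(z,s)$ and $(z',s')$ are *adjacent* if $\alpha_i(z)=\alpha_{i'}(z')$ for some $i,i'$. A pigeon is adjacent to at most $k(k+1)^2$ pigeons, itself included. *Distance* between pigeons means distance in this graph.

A *cluster* is a connected component of $\{p:\nu(p)\ne\bot\}$ under the relation of being at distance at most $2$. A cluster $Y$ *claims* the holes $\mathrm{hole}(p,\nu(p))$ for $p\in Y$. It is *accepted* if

1. $|Y|\le2r$;
2. its members claim distinct holes;
3. no pigeon outside $Y$ has both its private holes claimed by $Y$.

**Definition 6.1.** The *refinement* $F$ of $G$ is defined as follows. If $p$ belongs to an accepted cluster, then $F(p)=\nu(p)$. Otherwise $F(p)$ is the first of $\pi_0(p),\pi_1(p)$ whose hole is claimed by no accepted cluster.

**Lemma 6.3.** *$F$ is a well-defined $(n,h)$-placement.*

*Proof.* All pigeons claiming a private hole of $p$ are adjacent to $p$, so they belong to a single cluster. Condition 3 therefore leaves a private hole available whenever one is needed. Pigeons claiming the same hole are adjacent, so by condition 2 the members of accepted clusters get distinct holes. The remaining pigeons avoid those holes, and they avoid each other by Lemma 6.1. ∎

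The next lemma says that witnesses can be found near finitely many predictable places. Here $x$ and $y$ are tuples, and $y_1$ is the first entry of $y$.

**Lemma 6.4.** *Given finitely many plain $h$-formulæ $\varphi(x,y)$, one can choose $r,u,H$, a constant $C$ and finitely many affine maps $e$ with standard rational coefficients so that the following holds for all $n_0,m,G$. If $F\models\varphi(x,y)$, then there are $y'$ and one of the maps $e$ such that*
$$F\models\varphi(x,y'),\qquad y_1'\le y_1,\qquad\|y'-e(x,n)\|\le C\ell .$$

The proof is in Appendix A. It slides a witness along a line until it approaches the boundary of its Presburger constraints. There it uses Lemma 6.2 to find a decoy with the same colors.

Write each number as $x=\sum_{i\le d}x_im^i$, with $x_i<m$ for $i<d$ and $x_d$ unrestricted. Call a relation *digit-Presburger* if it is defined by a Presburger formula in $m$, $n_0$ and the digits of its arguments. Call it *digit-shallow* if it is so defined by a shallow $h_0$-formula evaluated in $G$. In both cases the formula must be the same for all $n_0,m,G$.

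**Lemma 6.5.** *Let $\varphi$ be plain, $e$ a standard rational affine map and $C$ a constant. Let $\theta(x,y)$ be the relation "$\|y-e(x,n)\|\le C\ell$ and $F\models\varphi(x,y)$". Then (a) $\exists y\,\theta$ is digit-shallow, and (b) for each $x$ the set $\{y:\theta(x,y)\}$ is internal.*

*Proof.* Order and addition are digit-Presburger, by lexicographic comparison and carrying. The digits of $\ell$ and $n$ are $(0,\dots,0,1)$ and $(0,\dots,0,n_0)$. So every Presburger relation with parameters $\ell,n$ is digit-Presburger. The same holds for the cell map, which takes top digits.

Wishes are digit-Presburger as well. We have $\mathrm{code}(p)=\sum_{i\le D}\delta_im^i$ with $D=4(d+1)$, where each $\delta_i<m$ is a digit of the position, the tag, $0$ or $1$. Since $\gamma m\equiv-1\pmod{\mu_\gamma}$, the modulus $\mu_\gamma$ divides the code iff it divides $\sum_i(-1)^i\gamma^{D-i}\delta_i$. This sum is $O(m)$, so the divisibility is a finite disjunction of linear equations.

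Accepted clusters have at most $2r$ members. Hence there is a constant $R$ such that $F(p)$ is determined, by a fixed finite rule, from the wishes, private colors and equalities between holes of the pigeons within distance $R$ of $p$.

Let $V(x)$ be the set of cells of all pigeons within distance $R$ of a pigeon named by an atom of $\varphi$, for some $y$ with $\|y-e(x,n)\|\le C\ell$. Membership in $V(x)$ is digit-Presburger. Adjacent pigeons have positions related by $z'=A_{i'}^{-1}A_iz+O(1)$. So the pigeons in question lie in a constant number of squares of side $O(\ell)$, and $|V(x)|$ is bounded by a constant. Listing $V(x)$ lexicographically, with default values for missing entries, gives a fixed finite list of Presburger functions of $m,n_0$ and the digits of $x$.

There are finitely many possible tables of the values of $G$ at these cells, over all tags. For each table, the statement that it is correct is digit-shallow. When it is correct, $\theta$ is equivalent to a digit-Presburger relation depending only on the table. This proves (b). Quantifying the digits of $y$ in that relation and taking the disjunction over all tables proves (a). ∎

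**Proposition 6.1.** *Let $k,q\ge1$ and $h=72^q$. For every finite set of $\Sigma_q$ $h$-formulæ $\psi(t,x)$ there is an $(n,h)$-placement $F$, with $n$ divisible by every standard positive integer, such that each nonempty set $\{t:F\models\psi(t,x)\}$ has a least element.*

*Proof.* We use induction on $q$.

For $q=1$, write $\psi=\exists y\,\varphi$ with $\varphi$ plain. Apply Lemma 6.4 with $(t,y)$ as the tuple of witnesses, and refine a placement given by Lemma 5.1. Consider the first coordinates of the solutions lying within $C\ell$ of some $e(x,n)$. They form a subset of $\{t:F\models\psi(t,x)\}$, which is internal by Lemma 6.5(b). By Lemma 6.4, every element of the whole set is at least as large as some element of this subset. So the minimum of the subset is the required minimum.

Now let the formulæ be $\Sigma_{q+1}$. Write each innermost block, together with its matrix, as $\exists y\,\varphi$ or $\neg\exists y\,\varphi$ with $\varphi$ plain. Choose $r,u,H$ by Lemma 6.4. By that lemma and Lemma 6.5(a), each $\exists y\,\varphi$ is digit-shallow. Replace the remaining variables by their digits, and move the bounds on digits into the matrix. This turns $\psi$ into a $\Sigma_q$ $72^q$-formula $\hat\psi$, whose free variables are $m$, $n_0$, the digits $t_0,\dots,t_d$ of $t$, and the digits of $x$. It holds in $G$ exactly when $\psi$ holds in the refinement of $G$.

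The formula $\hat\psi$ does not depend on $G$ or on the values of $n_0,m$. We may therefore apply the induction hypothesis to the formulæ $\exists t_0\cdots\exists t_{i-1}\,\hat\psi$, $0\le i\le d$, with $t_i$ as the distinguished variable. This gives $n_0$ and $G$. Choose $m$ and let $F$ be the refinement. Minimizing $t_d,t_{d-1},\dots,t_0$ in turn gives the least $t$.

In both cases $m$ divides $n$, which gives the divisibility claim. ∎

**Theorem 6.1.** *$\mathsf{IND}^+$ has a model in which $\mathrm{Inj}(N,M)$ holds and $N>g(M)$ for every $g:\mathbb N\to\mathbb N$. In particular, for no $\kappa\in\mathbb N$ does $\mathsf{IND}$ prove $\mathrm{Inj}(N,M)\to N\le\kappa M$.*

*Proof.* Let $T_0$ consist of the true Presburger sentences, the sentence $M>0$, and the sentences $N>\kappa M$, $\kappa\mid M$ and $\kappa\mid N$ for all standard $\kappa\ge1$. We first show that $T_1=T_0\cup\mathsf{IND}\cup\{\mathrm{Inj}(N,M)\}$ is finitely satisfiable.

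Induction for a formula follows from the least element principle for its negation. So fix $\kappa$ and finitely many additive formulæ $\chi(t,x)$ for which that principle is required, treating free constants as parameters. Put them in prenex form, with $a$ occurring only in atoms $a(v)=v'$ between variables. Choose $q\ge1$ so that all of them can be written with $q$ alternating blocks, the first existential. Only now set
$$h=72^q,\qquad k=25h(\kappa+1).$$

Given an $(n,h)$-placement $F$, put $N=kn^2$ and $M=25hn^2$. If the pigeon $(z,s)$ gets the hole $(z',b)$, define
$$a\bigl((z_1-n)+(z_2-n)n+sn^2\bigr)=z_1'+5z_2'n+25bn^2 .$$
Put $a(v)=0$ for $v\ge N$. Then $\mathrm{Inj}(N,M)$ holds and $N>\kappa M$.

Write numbers as $v_0+v_1n+v_2n^2$ with $v_0,v_1<n$. Order and addition are Presburger in these coordinates and $n$. The graph of $a$ is shallow in them: one distinguishes the finitely many tags and colors, and computes the value with boundedly many carries, since $z_1',z_2'<5n$. Each $\chi$ thus becomes a $\Sigma_q$ $h$-formula, the same for all $n$ and $F$.

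Apply Proposition 6.1 to these formulæ and their projections, so that $t_2,t_1,t_0$ can be minimized in turn. The resulting structure on ${}^*\mathbb N$ satisfies the required least element principles and all the divisibility sentences. By compactness, $T_1$ is consistent.

Let $T_2$ consist of $T_0$, true arithmetic and all the sentences $N>g(M)$. Every finite part of $T_2$ is satisfiable in $\mathbb N$. The common signature of $T_1$ and $T_2$ is $0,1,+,<,N,M$. The theory $T_0$ is complete in this signature, since it decides all linear inequalities and congruences in $N,M$. By Robinson's theorem, $T_1\cup T_2$ is consistent. ∎

## 7 Tightness

Theorem 6.1 excludes every bound on the position of the first repetition. The mere existence of a repetition is provable.

**Proposition 7.1.** *$\mathsf{IND}$ proves $\forall x\,(a(x)<M)\to\exists x\,\exists y\,(x<y\wedge a(x)=a(y))$.*

*Proof.* Take the least $v$ such that $\exists x\,\forall y\ge x\;(a(y)\le v)$. By minimality, $a$ takes the value $v$ at arbitrarily large indexes. ∎

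Theorem 4.1 also depends on leaving the program unchanged. Let $g(x)=\kappa x$ with $\kappa\ge1$, and insert the following code between the guard of $\tau_7$ and the error location.

```
for (c = M; c > 0; c--)
   for (j = 0; j < c; j++)
      if (a[j] == c-1) a[j] = a[c];
```

This code always terminates, so it does not affect the reachability of the error.

**Proposition 7.2.** *The modified program has a universal certificate whose conditions are provable without induction.*

*Proof.* At locations 2, 3 and 4, record the range checks and comparisons already passed. On entry to the new code this yields $\mathrm{Inj}(N,M)$ and $N>M$. At the head of the new outer loop use $\mathrm{Inj}(c+1,c)$. At the head of the inner loop use $c>0$ together with:

1. $a$ is injective on $[0,c)$, and $a(x)<c$ for $x\le c$;
2. $a(x)\ne c-1$ for $x<j$;
3. for all $x,y<c$, if $a(x)=c-1$ then $a(y)\ne a(c)$.

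These hold on entry to the inner loop and are preserved when no write occurs. When a write occurs, condition 3 says that $a(c)$ differs from all entries below index $c$, one of which is $c-1$. The write therefore preserves condition 1 and removes the only occurrence of $c-1$ below index $c$, which gives conditions 2 and 3. On exit from the inner loop we have $\mathrm{Inj}(c,c-1)$. On exit from the outer loop we have $\mathrm{Inj}(1,0)$, which is contradictory. Each of these steps uses only finitely many instances of the universal formulæ. ∎

## 8 Conclusion and Future Work

We showed that full induction in Presburger arithmetic with a free function symbol proves no bound on the length of an injective array with entries below $M$, even with true arithmetic in the background. Consequently, no additive acceleration, abstraction or instantiation strategy verifies `allDiff_g`, as long as its tests are justified in that theory. A verifier must go outside this setting, for example by using counting axioms, induction over coded sequences, or auxiliary array updates as in Proposition 7.2.

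Two questions remain. One is whether the independence survives when a read-only table of the multiples of $M$, or of the powers of two, may occur in induction formulæ and witnesses that $N$ is large. The other is how to find auxiliary loops like the one in Section 7 automatically.

## A Proof of Lemma 6.4

Let $r\ge1$ bound the number of atoms involving $F$ in each $\varphi$, and put $u=r\,(k(k+1)^2)^{r+2}$.

*Types.* Given $x,n,y$, call a pigeon *named* if it is the argument of an atom of $\varphi(x,y)$. List without repetition the pigeons $p_j=(z_j,s_j)$ within distance $r+2$ of a named pigeon. There are at most $u$ of them. The *type* of the tuple $(x,n,y,(z_j)_j)$ records:

- the truth values of the Presburger constituents of $\varphi$;
- the tags $s_j$, and for each atom which $p_j$, if any, it names;
- that the $p_j$ list, without repetition, exactly the pigeons just described;
- the truth values of all equations $\alpha_i(z_j)=\alpha_{i'}(z_{j'})$.

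There are finitely many types, and each is defined by a Presburger formula in $x,n,y,(z_j)_j$. The type and the colors of the named pigeons determine the truth of $\varphi$. Decompose every type into linear sets $\{\beta+B\lambda\}$. These decompositions remain valid over ${}^*\mathbb N$.

For each linear set, let $B_0$ consist of the rows of $B$ corresponding to $x,n$. For every linearly dependent set $S$ of columns of $B_0$, fix a nonzero integer vector $v_S$ supported in $S$ with $B_0v_S=0$. Choose its sign so that it has a negative entry and $y_1$ does not increase along it. This is possible because the row of $y_1$ is nonnegative: if $y_1$ varies along $v_S$, the decreasing direction necessarily has a negative entry. Let $H\ge1$ bound the absolute values of the entries of all $v_S$ and $Bv_S$. None of these choices depends on $n_0,m,G$.

Now suppose $F\models\varphi(x,y)$, and fix a linear set of the corresponding type that contains the tuple. Call $\lambda\ge0$ *admissible* if $\beta+B\lambda$ has the given $x,n$, its $y_1$-coordinate is at most the given $y_1$, and its named pigeons have the same colors as in the given solution. Admissible vectors exist, and each yields a solution of $\varphi$. Call a coordinate of $\lambda$ *large* if it is at least $H\ell$. Take an admissible $\lambda$ with the fewest large coordinates, and let $S$ be the set of these coordinates.

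*Claim.* The columns of $B_0$ indexed by $S$ are linearly independent.

*Proof of the Claim.* Suppose not, and let $v=v_S$. Let $T$ be the largest integer with $\lambda+Tv\ge0$. Then $T\ge\ell$, and $\lambda_i+(T+1)v_i<0$ for some $i\in S$. For $T-\ell<t\le T$ we therefore have $\lambda_i+tv_i<H\ell$. Coordinates outside $S$ do not change, so $\lambda+tv$ has fewer large coordinates than $\lambda$. It suffices to find a $t$ in this window for which the named pigeons have their original colors.

For $0\le t\le T$, the pigeons listed at $\lambda+tv$ have the form $p_j(t)=(z_j+tw_j,s_j)$ with $\|w_j\|\le H$, and the type does not change. Put
$$c_j=F(p_j(0)),\qquad J=\{j:w_j\neq0\}.$$
Pigeons with indices outside $J$ do not move, so they keep their colors.

If $p_j$ and $p_{j'}$ are adjacent, some equation $\alpha_i(z_j+tw_j)=\alpha_{i'}(z_{j'}+tw_{j'})$ holds both at $t=0$ and at the nonstandard value $t=T$. This forces $A_iw_j=A_{i'}w_{j'}$. Hence $J$ is closed under adjacency among the listed pigeons.

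Across the window, each coordinate of each cell $\lfloor(z_j+tw_j)/\ell\rfloor$ changes at most $H$ times. So the window contains an interval $\Theta$, with at least $\ell/(2uH+1)$ elements, on which all these cells are constant. The private colors of the $p_j(t)$ are then constant on $\Theta$.

Put $\eta_j(t)=\mathrm{hole}(p_j(t),c_j)$. These holes are distinct at $t=0$ because $F$ is a placement, and they stay distinct because the type is fixed. Likewise, whether $\eta_j(t)$ is a given private hole of $p_{j'}(t)$ does not depend on $t\in\Theta$.

Start with the set $X$ of those $j\in J$ for which $p_j$ is named. As long as possible, add an index $j\in J\setminus X$ such that both private holes of $p_j(t)$ belong to $\{\eta_{j'}(t):j'\in X\}$. This process does not depend on $t\in\Theta$. After $\iota$ additions, the added pigeons have $2\iota$ distinct private holes by Lemma 6.1, and these lie in a set of at most $r+\iota$ holes. Thus $\iota\le r$, and the final set satisfies $|X|\le2r$.

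Each added pigeon is adjacent to an earlier one, so the pigeons indexed by $X$ are within distance $r$ of named pigeons. It follows that *every* pigeon within distance $2$ of them is listed and has its index in $J$.

By Lemma 6.2, choose $t\in\Theta$ with $\nu(p_j(t))=c_j$ for $j\in X$ and $\nu(p_j(t))=\bot$ for $j\in J\setminus X$. Let $Y$ be a cluster meeting $\{p_j(t):j\in X\}$. By the previous paragraph, $Y$ is contained in this set. So $|Y|\le2r$, and its members claim distinct holes.

Suppose $Y$ claims both private holes of a pigeon. That pigeon is adjacent to a member of $Y$, so it is listed with an index in $J$. By the construction of $X$, this index belongs to $X$. The pigeon therefore has a wish and belongs to $Y$. Hence $Y$ is accepted.

Consequently $F(p_j(t))=c_j$ for all $j\in X$. All named pigeons thus have their original colors, and $\lambda+tv$ is admissible. This contradicts the choice of $\lambda$ and proves the Claim.

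*Proof of Lemma 6.4 (continued).* Let $\beta_0$ be the part of $\beta$ corresponding to $x,n$, so that $B_0\lambda=(x,n)-\beta_0$. By the Claim, the columns of $B_0$ indexed by $S$ form a matrix with a standard rational left inverse. The coordinates of $\lambda$ outside $S$ are $O(\ell)$. Hence $\lambda$, and with it the solution $y'$ that it yields, differs by $O(\ell)$ from a rational affine function of $(x,n)$. This function and the implied constant depend only on the linear set and on $S$, for which there are finitely many possibilities. ∎
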